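# A Tight Bound for Every Function of Fixed-Dimensional Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan showed that $q$ linear programming queries on $n$ halfspaces in a fixed dimension take $O(n\log q)$ time when $q$ is at most a small power of $n$. We determine when the logarithmic factor can be reduced if the queries are membership queries and only some function of the answers is wanted. The model is the algebraic computation tree with the four arithmetic operations.

For every fixed set of $q$ query points and every nonconstant function of the answers, the randomized complexity is $\Theta(n\log 2s)$, provided that $n$ exceeds a polynomial in $s$ and $\log q$. Here $s$ is a geometric analogue of Boolean sensitivity. The lower bound allows two-sided error. The upper bound is a nonuniform, zero-error version of Chan's method.

We also obtain $\Omega(n\log k)$ lower bounds, for $2\le k\le n/10$, for the smallest circle enclosing all but $k$ points and for planar linear programming with $k$ violations. For small $k$ these match Chan's upper bounds.

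## 1 Introduction

Linear programming (LP) in a fixed dimension takes linear time, and a few more queries on the same constraints cost little extra. By running Clarkson's algorithm [Cla95] on a simplicial partition, Chan [Cha96, Theorem 4.3] answered $q\le n^{\alpha}$ LP queries on $n$ halfspaces in $O(n\log q)$ time, where $\alpha>0$ depends on the dimension. One application is an $O(n\log k+k^3n^{\varepsilon})$ bound for the smallest circle enclosing all but $k$ of $n$ points. This paper asks whether such logarithms are necessary.

If all $q$ answers must be reported, standard arguments show that they are [Ben83, KS86, KMR88]. An application, however, uses the answers only to compute something else, often a single bit, and a different algorithm might avoid the queries altogether. We study this possibility for the simplest LP queries, the *membership queries*, which ask whether a point satisfies all the constraints:

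> Fix a set $Q$ of $q$ points in $\mathbb{R}^d$ and a function $g$ on the subsets of $Q$. Given a set $H$ of $n$ closed halfspaces, compute $g(Q\cap\bigcap H)$.

The difficulty appears already on the line. Suppose we must decide whether each of $m$ given intervals contains one of $n$ given numbers. Either answer has a certificate that can be checked in $O(n)$ steps: one number per interval, or one empty interval. Ben-Or's component counting [Ben83] also bounds the cost of checking certificates, so it gives nothing superlinear here. Yao's Euler characteristic method [Yao95] concerns deterministic trees. The closest earlier results are the randomized lower bounds of Grigoriev et al. [GKMS96] and Grigoriev [Gri99] for recognizing polyhedra and unions of hyperplanes. They handle the question whether *all* points of $Q$ are feasible.

We prove three results for algebraic computation trees; see Table 1.

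First, suppose that $Q$ is in convex position, $g$ is Boolean and nonconstant, and $n\ge 2q+2$. Let $\mathrm{dt}(g)$ be the number of adaptive membership queries needed to evaluate $g$. Then every algorithm, whether or not it uses queries, needs $\Omega(n\log 2\,\mathrm{dt}(g))$ steps. Thus, in the range where it applies, Chan's theorem is optimal for each such function separately.

Second, the factor $\log k$ is necessary for the circle problem and for LP with $k$ violations. We know of no earlier superlinear lower bound for the decision versions of these problems when $k$ is small.

Third, for arbitrary $Q$ and nonconstant $g$, we identify a combinatorial parameter $s$ such that the randomized complexity is $\Theta(n\log 2s)$ once $n$ exceeds a polynomial in $s$ and $\log q$. No monotonicity or LP-type axiom is assumed. The optimal algorithm is always Clarkson's loop on one simplicial partition, followed by a majority vote. This upper bound is nonuniform: information about $Q$ and $g$ is built into the tree.

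| problem | upper bound | lower bound |
|---|---|---|
| Boolean $g$, $Q$ in convex position | $n\log 2\,\mathrm{dt}(g)$ [Cha96] | $n\log 2\,\mathrm{dt}(g)$ |
| circle enclosing all but $k$ points | $n\log k$ [Cha96] | $n\log k$ |
| LP with $k$ violations in $\mathbb{R}^2$, or feasible LP in $\mathbb{R}^3$ | $n\log k$ [Mat95, Cha96] | $n\log k$ |
| any nonconstant $g$, any $Q$ | $n\log 2s$ | $n\log 2s$ |

Table 1: Bounds when $q$ and $k$ are at most a small power of $n$. Entries without a citation are proved here.

Section 2 defines the model and the parameter $s$. Section 3 proves the lower bound and the first two results. Section 4 gives the matching algorithm, and Section 5 discusses what remains open.

## 2 Preliminaries on trees and sensitivity

A node of an *algebraic computation tree* either applies one of $+,-,\times,\div$ to inputs, real constants and earlier results, or branches on the sign of such a value. Leaves carry outputs.

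A randomized tree is a distribution on finitely many trees. It is *Monte Carlo* with cost $T$ if all depths are at most $T$ and it errs with probability at most $1/3$ on every input. It is *Las Vegas* with cost $T$ if it never errs and the expected path length is at most $T$ on every input. Truncation turns the latter into the former at cost $O(T)$. Logarithms are base 2.

We work in the dual. The halfspace $\{x:a\cdot x\le b\}$ becomes the point $(a,b)\in\mathbb{R}^D$, where $D=d+1$. A point $p\in Q$ becomes the hyperplane $b=a\cdot p$. Then $p$ violates a halfspace exactly when the dual point is strictly below the dual hyperplane. (Our hard inputs can be taken generic, so the value $a=0$ plays no role.)

More generally, let $\Gamma$ be any set of $q$ nonvertical hyperplanes in $\mathbb{R}^D$, $D\ge1$. Two points belong to the same *cell* if they are strictly below the same hyperplanes. Every cell has interior, since a point can be raised slightly without leaving its cell.

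An *occupancy function* $\Phi$ assigns a value to every set of cells. Given $n$ points, the task is to evaluate $\Phi$ on the set of cells that contain at least one of them. Every function of $Q\cap\bigcap H$ has this form.

Two cells are *adjacent across* $\gamma$ if $\gamma$ is the only hyperplane of $\Gamma$ separating them. By following a generic segment, we can join any two cells by a walk through adjacent cells that crosses only hyperplanes separating the two.

**Definition 2.1** A *critical system* of size $m$ consists of a set $B$ of cells (the *base*), distinct hyperplanes $\gamma_1,\dots,\gamma_m\in\Gamma$, and cells $u_j\in B$ and $v_j\notin B$ adjacent across $\gamma_j$, such that one of the following holds:

- (OR) $\Phi(B\cup\{v_j\})\ne\Phi(B)$ for all $j$.
- (AND) The $v_j$ are distinct, and $V=\{v_1,\dots,v_m\}$ satisfies $\Phi((B\cup V)\setminus\{v_j\})\ne\Phi(B\cup V)$ for all $j$.

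The *geometric sensitivity* $s=s(\Phi)$ is the largest size of a critical system.

Any nonempty set of cells can be grown to the set of all cells by adding adjacent cells. So $s\ge1$ unless $\Phi$ is constant on nonempty sets, a case that we exclude.

The parameter can be far smaller than the number of membership queries needed. For a function of $Q\cap\bigcap H$, the points dual to the $\gamma_j$ must be vertices of the convex hull of the points of $Q$ that satisfy the base. If $Q$ is collinear, then $s\le2$, although it takes $q$ membership queries to decide whether $\bigcap H$ meets $Q$.

We use the following known results.

**Lemma 2.2 ([NS94, Hua19]; see also [BdW02])** *For $g:\{0,1\}^m\to\{0,1\}$, let $\deg g$ be the degree of its multilinear polynomial, $\mathrm{dt}(g)$ its decision tree depth, and $\mathrm{sens}(g)$ the maximum, over all inputs, of the number of single-bit flips that change $g$. Then*
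$$\mathrm{sens}(g)\le2(\deg g)^2,\qquad \deg g\le \mathrm{sens}(g)^2,\qquad \mathrm{dt}(g)\le2(\deg g)^4 .$$

The middle inequality is Huang's sensitivity theorem.

**Lemma 2.3 (Partition Theorem [Mat92])** *Fix $D\ge2$ and let $2\le w<N$. Any $N$ points in $\mathbb{R}^D$ can be partitioned into classes of size between $w$ and $2w$, each enclosed in a relatively open simplex, so that every hyperplane crosses (meets without containing) $O(r^{1-1/D})$ of the simplices, where $r=N/w$. If $r\le N^{\beta}$, for a certain constant $\beta>0$, the partition can be computed in $O(N\log 2r)$ time.*

**Lemma 2.4 ([VC71, HW87])** *Consider a finite set system of VC dimension at most $\Delta\ge1$, a probability measure on it, and $0<\eta<1/2$. There is a multiset of size $(\Delta/\eta)^{O(1)}$ that estimates the measure of every range to within $\eta$ (an $\eta$-approximation). There is also a set of this size that meets every range of measure at least $\eta$ (an $\eta$-net).*

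**Lemma 2.5 (Baur–Strassen [BS83])** *If a polynomial in $n$ variables is computed by $L$ operations $+,-,\times$, then it and all its first partial derivatives can be computed together by $O(L+n)$ such operations.*

## 3 A lower bound for randomized trees

**Theorem 3.1** *Suppose that $\Phi$ has a critical system of size $m$ with base $B$, and that $n\ge2(|B|+m)$. Then every Monte Carlo tree for $\Phi$ on $n$ points has cost $\Omega(n\log 2m)$, even if the points are promised to avoid the hyperplanes of $\Gamma$.*

We place each input point extremely close to one of the $\gamma_j$. The algebraic tree then behaves like a Boolean decision tree that asks on which side each point lies. It must ask about a constant fraction of the points. A degree bound shows that a shallow tree can do so for only a small fraction of the assignments of points to hyperplanes.

The use of leading terms comes from [GKMS96], and the gradient argument is a version of Grigoriev's [Gri99]. The OR case is essentially contained in those papers. The passage through Boolean query complexity gives the AND case, where certificates can be short.

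The *leading monomial* of a nonzero polynomial in $\xi_1,\dots,\xi_n$ is the one with the smallest exponent of $\xi_n$, ties being broken by the smallest exponent of $\xi_{n-1}$, and so on. If the integer $N$ exceeds the degree, this is the monomial that dominates when $|\xi_i|=\delta^{N^i}$ and $\delta\to0$. The leading monomial of a product is the product of the leading monomials.

**Lemma 3.2** *Let $G(t_1,\dots,t_n)\not\equiv0$ be computed by $L$ operations $+,-,\times$. Let $A_1,\dots,A_n$ be sets of $m$ reals each, and let $w>0$. The number of points $\theta\in A_1\times\dots\times A_n$ for which the leading monomial of $G(\theta+\xi)$ involves at least $w$ variables is at most $2^{O(L+n)}m^{n-w}$.*

**Proof:** Fix the set $S$ of variables in the leading monomial, and fix the coordinates $\theta_i$ for $i\notin S$. There are at most $2^nm^{n-w}$ choices. We show that each is shared by at most $2^{O(L+n)}$ points.

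Let $G'$ be $G$ with the fixed coordinates substituted. Take $N>\deg G$, and for $\delta>0$ consider the system
$$\delta^{N^i}\,\frac{\partial G'}{\partial t_i}-G'=0\qquad(i\in S).\tag{1}$$
Let $\theta$ be one of the points in question. Its leading term is $c\,\xi^e$, with $e_i\ge1$ for all $i\in S$. The substitution $t_i=\theta_i+\delta^{N^i}z_i$ turns $G'$ into a power of $\delta$ times $cz^e+\delta R(z,\delta)$, where $R$ is a polynomial. System (1) becomes
$$\Bigl(\frac{\partial}{\partial z_i}-1\Bigr)\bigl(cz^e+\delta R\bigr)=0\qquad(i\in S).$$
At $\delta=0$ these equations read $cz^e(e_i/z_i-1)=0$. They have the solution $z=e$, at which the Jacobian is diagonal and nonsingular. By the implicit function theorem, for all small $\delta>0$ system (1) has a nondegenerate solution, which tends to $(\theta_i)_{i\in S}$ as $\delta\to0$. For one sufficiently small $\delta$, different points $\theta$ therefore give different isolated complex solutions of (1).

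By Lemma 2.5, the left sides of (1) can be computed by $O(L+n)$ operations. Introducing an unknown and an equation for each operation gives an equivalent square system of $O(L+n)$ equations of degree at most 2. By Bézout's theorem it has at most $2^{O(L+n)}$ isolated solutions. □

**Lemma 3.3** *Divide $m\ell$ bits into $m$ classes of size $\ell$, and fix a value $\varphi$. A randomized Boolean decision tree with error at most $5/12$ needs depth at least $m\ell/24$ for each of these tasks:*

*(i) Output $\varphi$ on the zero string, and something else on every string with a single 1.*

*(ii) Output $\varphi$ on every string with exactly one 1 in each class, and something else when one of these 1's is erased.*

**Proof:** Consider a string that requires $\varphi$ and a bit whose flip forbids $\varphi$. The run on this string must read that bit with probability at least $7/12-5/12=1/6$. This proves (i).

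For (ii), place the 1's independently and uniformly in their classes. Let $r_j$ be the number of distinct bits read in class $j$. Each of the first $\lfloor\ell/2\rfloor$ reads in that class finds the 1 with conditional probability at most $2/\ell$. Hence
$$\frac16\le\Pr[\text{the 1 of class } j\text{ is read}]\le\frac2\ell\,\mathrm{E}[r_j]+\Pr[r_j>\ell/2]\le\frac4\ell\,\mathrm{E}[r_j].$$
Summing over $j$ finishes the proof. □

**Proof of Theorem 3.1:** Remove divisions by keeping numerators and denominators separately. This costs a constant factor; let $T$ be the resulting cost.

Let $n'$ be the largest multiple of $m$ that is at most $n-|B|$, so that $n'\ge n/2$. Fix $n-n'$ input points in the interiors of the cells of $B$, with at least one in each cell. The remaining points $(a_i,b_i)\in\mathbb{R}^{D-1}\times\mathbb{R}$, $1\le i\le n'$, are variables.

Every branching node now tests a polynomial in these variables. We bypass the tests that vanish identically. For a root-to-leaf path $\pi$, let $G_\pi$ be the product of the polynomials tested along it. This product is nonzero and is computed by $O(T)$ operations.

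Write $\gamma_j$ as $b=\lambda_j(a)$. For an *assignment* $\sigma\in\{1,\dots,m\}^{n'}$, substitute
$$b_i=\lambda_{\sigma_i}(a_i)+\xi_i ,$$
and regard each polynomial as a polynomial in $\xi$ whose coefficients are polynomials in $a$. Let $S(\pi,\sigma)$ be the set of indices of the variables in the leading monomial of $G_\pi$. Call $\sigma$ *deep* for a tree if $|S(\pi,\sigma)|\ge n'/24$ for some path $\pi$ of that tree.

*A shallow tree has few deep assignments.* Choose $\bar a$ generically, so that no leading coefficient of any $G_\pi$ under any $\sigma$ vanishes at $\bar a$, and so that each set $A_i=\{\lambda_1(\bar a_i),\dots,\lambda_m(\bar a_i)\}$ has $m$ elements. The latter is possible because the $\gamma_j$ are distinct. Apply Lemma 3.2 to $G_\pi(\bar a,\cdot)$ and sum over the at most $3^T$ paths. Each tree has at most
$$2^{O(T+n)}\,m^{n'-n'/24}\tag{2}$$
deep assignments.

*Some tree has many deep assignments.* Call $\sigma$ *balanced* if each class $\{i:\sigma_i=j\}$ has size $n'/m$, and fix such a $\sigma$.

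The relative interior of the common facet of $u_j$ and $v_j$ projects to a nonempty open set $O_j\subseteq\mathbb{R}^{D-1}$. Choose $a_i\in O_{\sigma_i}$ so that no leading coefficient of any test in any tree vanishes. Let $N$ exceed all degrees, and let $\delta>0$ be small. For $x\in\{0,1\}^{n'}$ set $\xi_i=\pm\delta^{N^i}$, with the sign that puts point $i$ in $u_{\sigma_i}$ if $x_i=0$ and in $v_{\sigma_i}$ if $x_i=1$. The occupied cells are then
$$B\cup\{v_j:\text{class } j\text{ contains a }1\}.$$

For small enough $\delta$, every test has the sign of its leading term. Its outcome thus depends only on the bits $x_i$ for which $\xi_i$ occurs in that term. Each tree becomes a Boolean decision tree that reads the bits $S(\pi,\sigma)$ along path $\pi$. The resulting randomized tree solves task (i) of Lemma 3.3 in the OR case and task (ii) in the AND case.

It follows that $\sigma$ is deep with probability more than $1/12$. Otherwise, replacing the trees for which it is deep by single leaves would give error at most $5/12$ and depth less than $n'/24$.

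There are at most $4^{n'}$ vectors of class sizes, and the balanced vector has the largest multinomial coefficient. So at least $m^{n'}/4^{n'}$ assignments are balanced. By averaging, some tree has at least $m^{n'}/(12\cdot4^{n'})$ deep assignments.

Comparison with (2) gives $n\log m=O(T+n)$. Moreover, some $G_\pi$ depends on at least $n'/24$ of the $b_i$, so $T=\Omega(n)$. Hence $n\log 2m=O(T)$. □

**Corollary 3.4** *Let $Q\subseteq\mathbb{R}^d$ consist of $q$ points, each a vertex of their convex hull. Let $g$ be a nonconstant Boolean function of the $q$ membership answers, and let $n\ge2q+2$. Then every Monte Carlo tree that evaluates $g$ on $n$ halfspaces has cost $\Omega(n\log 2\,\mathrm{dt}(g))$.*

**Proof:** Let $c_0$ be the cell of halfspaces containing $Q$, and let $c_p$ be the cell of halfspaces violated by $p$ alone. These two cells are adjacent across the dual of $p$.

Take a set $Z$ of violating points at which $g$ attains its sensitivity. If at least half of the sensitive points are outside $Z$, they give an OR system with base $\{c_0\}\cup\{c_p:p\in Z\}$. Otherwise the set $J$ of sensitive points inside $Z$ gives an AND system with base $\{c_0\}\cup\{c_p:p\in Z\setminus J\}$.

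In both cases $|B|+m\le q+1$ and $2m\ge\mathrm{sens}(g)$. Lemma 2.2 gives $\mathrm{dt}(g)\le2(2m)^8$. □

**Corollary 3.5** *Fix $m$ bounded open intervals with disjoint closures, and let $n\ge4m$. Deciding whether each interval contains one of $n$ given numbers has Monte Carlo cost $\Omega(n\log2m)$.*

**Proof:** Take $D=1$ and let $\Gamma$ be the set of endpoints. Let $v_j$ be the cell of the $j$-th interval and $u_j$ the cell just to its left. This is an AND system with base $\{u_1,\dots,u_m\}$. □

**Corollary 3.6** *For $2\le k\le n/10$, each of the following problems has Monte Carlo cost $\Omega(n\log k)$:*

*(a) Given $n$ points in the plane, decide whether a closed unit disk contains all but at most $k$ of them.*

*(b) Given $n$ closed halfplanes, decide whether some point violates at most $k$ of them.*

*(c) Given $n$ closed upper halfspaces in $\mathbb{R}^3$, decide whether some point of height at most $0$ violates at most $k$ of them.*

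**Proof:** We reduce from Corollary 3.5. A fixed part of the input uses up the allowance of $k$ and leaves $m$ candidate solutions. Each of the remaining inputs encodes a number $t$, and it eliminates candidate $j$ exactly when $t$ lies in the $j$-th interval.

(a) Let $m=k+1$ and $e=(1,0)$. Choose distinct points $c_1,\dots,c_m$ on the circle of radius $1/2$ about the origin, within angle $\pi/4$ of its top. The fixed points are the $2m$ points $c_j\pm e$.

A unit disk contains both $c_j+e$ and $c_j-e$ only if its center is $c_j$. For $i\ne j$, the vector $z=c_i-c_j$ has $|z|<1$ and $|z\cdot e|\ge|z|/\sqrt2$. Thus $|z|^2<2|z\cdot e|$, and the unit disk about $c_i$ contains exactly one of $c_j\pm e$. So the unit disks about the $c_i$ miss exactly $k$ fixed points each, and every other unit disk misses more.

A point $y$ with $|y|=R$ lies outside the disk about $c_j$ exactly when the angle $\psi$ between $y$ and $-c_j$ satisfies
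$$\cos\psi>(3/4-R^2)/R .$$
For $R$ slightly above $1/2$, these conditions define $m$ short open arcs with disjoint closures on the lower half of the circle $|y|=R$. Under the parametrization $y(t)=R\,(2t,\,t^2-1)/(t^2+1)$ they correspond to $m$ bounded open intervals.

Encode $n-2m\ge\max\{4m,n/2\}$ numbers by the points $y(t)$. The answer to (a) is yes if and only if some interval is empty.

(b) Let $m=\lfloor k/3\rfloor+1$. For $j=m+1,\dots,2m$, take both closed halfplanes bounded by each of the lines
$$x=j,\qquad y=j^2,\qquad x+y=j+j^2 .$$
Every point violates at least $3m-3$ of these, with equality exactly when it lies on a line of each of the three families. In this range of indices, $i+j^2=l+l^2$ forces $i=j=l$, because $l>j$ gives $i\ge3j+2$ and $l<j$ gives $i<0$.

Add $k-3m+3$ copies of the pair $x\le-1$, $x\ge0$. There are now $2k+6$ fixed halfplanes. The points $(j,j^2)$ violate exactly $k$ of them, and all other points violate more.

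Encode $t$ by the halfplane $y\ge2tx-t^2+1/16$, which $(j,j^2)$ violates exactly when $|t-j|<1/4$. There is room for $n-2k-6\ge\max\{4m,n/2\}$ numbers. Again the answer is yes if and only if some interval is empty.

(c) Replace each halfplane $a_1x+a_2y\le b$ in (b) by $z\ge a_1x+a_2y-b$. □

**Remarks:**

1. By part (a), Chan's $O(n\log k+k^3n^\varepsilon)$ bound is optimal for $2\le k\le n^{1/3-\varepsilon}$.

2. The constraints in (c) always have a common point. Three dimensions are needed for this: in the plane, the feasible case with small $k$ takes linear expected time [Cha99].

3. Corollary 3.4 also gives intermediate complexities. If $g$ is the address function, in which about $\log q$ answers select one further answer, then $\mathrm{dt}(g)=\Theta(\log q)$. The complexity is then $\Theta(n\log\log q)$ for all $n\ge2q+2$.

## 4 A matching algorithm for every occupancy function

We now show that critical systems are the only obstacle to a fast algorithm. Clarkson's method needs two things: the violators of a tentative solution must lie in a simple region, and few rounds must suffice. For LP both follow from the existence of small bases. We derive both from a bound on $s$ alone.

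Throughout, $D$ is fixed, and $\mathrm{poly}(s)$ means $(2s)^{O(1)}$ with an exponent depending only on $D$. We may assume $D\ge2$, by adding a dummy coordinate. We represent each cell by an interior point.

A *block* over a set $K$ of cells is a set $V$ of cells in which each cell has been assigned an *anchor* in $K$. A hyperplane of $\Gamma$ *cuts* the block if it separates some cell of $V$ from its anchor. A sequence $V_1,\dots,V_m$ of blocks, repetitions allowed, is *sensitive* if one of the following holds:

- $\Phi(K\cup V_j)\ne\Phi(K)$ for all $j$.
- $\Phi(K\cup\bigcup_{i\ne j}V_i)\ne\Phi(K\cup\bigcup_iV_i)$ for all $j$.

Any subsequence is again sensitive, provided that in the second case we move the discarded blocks into $K$.

**Lemma 4.1** *If every hyperplane of $\Gamma$ cuts at most $t$ blocks of a sensitive sequence of length $m$, then $m\le32s^4t^2$.*

**Proof:** We build each block by moving tokens. For each $v\in V_j$ in turn, take a walk $c_0,\dots,c_l=v$ from its anchor $c_0$ that crosses only hyperplanes separating $c_0$ from $v$. If $l\ge1$, put a token on $c_1$. Then, for $i=2,\dots,l$, put a token on $c_i$ and, as a separate step, remove the token from $c_{i-1}$.

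Every step adds or removes one token on some cell $v'$. This cell is adjacent, across a hyperplane that cuts $V_j$, to a cell $u'$ that is in $K$ or holds a token of block $j$ both before and after the step. Let $N_j$ be the number of steps for block $j$.

Let $\varphi$ be the right-hand value in the definition of a sensitive sequence. For $y\in\prod_j\{0,\dots,N_j\}$, let $X(y)$ consist of $K$ and the cells holding tokens after each block $j$ has made $y_j$ steps. Put $F(y)=1$ if $\Phi(X(y))=\varphi$, and $F(y)=0$ otherwise.

The Boolean function $z\mapsto F(z_1N_1,\dots,z_mN_m)$ has sensitivity $m$. By Lemma 2.2, its polynomial has a monomial on a set $J$ of at least $\sqrt{m/2}$ variables. The coefficient of this monomial is the alternating sum of $F$ over the corners of a box with directions $J$. By telescoping in each direction, it equals the total of the alternating sums over the unit cubes of that box. So some unit cube has a nonzero alternating sum.

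Each direction $j$ of this cube is a single step, with cells $u_j,v_j$ and hyperplane $\gamma_j$. A hyperplane occurs at most $t$ times, so we can choose $J'\subseteq J$ with $|J'|\ge|J|/t$ on which the $\gamma_j$ are distinct. Some face with directions $J'$ also has a nonzero alternating sum, and on that face $F$ has degree $|J'|$. By Huang's theorem, the face has a vertex $y$ at which at least $\sqrt{|J'|}$ directions change $F$, and hence change $\Phi$.

If at least half of these moves add a token, they form an OR system with base $X(y)$.

Otherwise at least half of them remove a token. For each such move, $v_j$ is outside $K$ and holds no other token, since the move changes $\Phi$. Hence these $v_j$ are distinct, and none of them is a $u_i$. They form an AND system whose base is $X(y)$ with these cells removed.

In either case $s\ge\frac12\sqrt{|J|/t}$, and so $m\le2|J|^2\le32s^4t^2$. □

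The passage from a box to a unit cube is the subject of Aaronson's lattice variant of the sensitivity conjecture (see [Bop12]). We claim no novelty for the telescoping step.

Sampling improves the dependence on $t$ from quadratic to linear, up to logarithms.

**Lemma 4.2** *In a sensitive sequence of $M$ blocks of size at most $h$, some hyperplane of $\Gamma$ cuts $\Omega\bigl(M/(s^4\log^2(2Mh))\bigr)$ of the blocks.*

**Proof:** The cells and anchors of the blocks are at most $2Mh$ points, so hyperplanes split them in at most $\Lambda=(2Mh)^{O(1)}$ ways. Put $t=\lceil\log\Lambda\rceil+2$ and $m=32s^4t^2+1$. Suppose that every hyperplane cuts at most $M/m$ blocks.

Each block has a cell outside $K$ and is therefore cut by some hyperplane, so $M\ge m$. Choose $m$ of the blocks at random. A given hyperplane cuts $t$ or more of them with probability at most $\binom mt m^{-t}\le1/t!<1/\Lambda$. Hence some choice contradicts Lemma 4.1. □

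The next lemma will bound the number of rounds.

**Lemma 4.3** *There is an integer $\tau=\mathrm{poly}(s)$ with the following property. If $V_1,\dots,V_M$ are disjoint subsets of a set $X$ of cells, and $\Phi(X\setminus V_j)\ne\Phi(X)$ for all $j$, then $M\le\tau$.*

**Proof:** Suppose first that $|V_j|\le h$ for all $j$. We show that $M\le(2sh)^{O(1)}$, and we may assume $M>4h$.

Apply Lemma 2.3 to $\bigcup_jV_j$ with class sizes between $2h$ and $4h$. Anchor each cell at a cell of the same class that belongs to a different $V_i$. A hyperplane that separates a cell from its anchor crosses the simplex of their class. Each hyperplane therefore cuts $O(hM^{1-1/D})$ of the $V_j$.

Draw an arc from $j$ to $i$ if $V_j$ has an anchor in $V_i$. Outdegrees are at most $h$, so there is an independent set of size at least $M/(2h+1)$. Remove its sets $V_j$ from $X$ and call the remainder $K$. The removed sets form a sensitive sequence of blocks over $K$. Lemma 4.2 gives
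$$M^{1/D}=O\bigl(h^2s^4\log^2(2Mh)\bigr),$$
which proves the claim.

Call a cell *essential* for a set if removing it changes $\Phi$. The case $h=1$ shows that every set has at most $h_0=\mathrm{poly}(s)$ essential cells.

For the general case, choose a minimal $X'\subseteq X$ such that $\Phi(X')=\Phi(X)$ and $\Phi(X'\setminus V_j)=\Phi(X\setminus V_j)$ for all $j$. Every cell of $X'$ is essential for one of the $M+1$ sets $X'$ and $X'\setminus V_j$, so $|X'|\le2Mh_0$. At least $M/2$ of the disjoint sets $V_j\cap X'$ thus have size at most $4h_0$. Apply the claim to these subsets of $X'$. □

The last lemma supplies the simple regions.

**Lemma 4.4** *For every nonempty set $K$ of cells there is a set $\Gamma_K\subseteq\Gamma$ of at most $\mathrm{poly}(s)$ hyperplanes with the following property. Let $Y(K)$ consist of the cells that lie in the same cell of $\Gamma_K$ as some member of $K$. Then $\Phi(X)=\Phi(K)$ whenever $K\subseteq X\subseteq Y(K)$.*

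**Proof:** Let $\mathcal F$ consist of the inclusion-minimal sets $V$ with $\Phi(K\cup V)\ne\Phi(K)$, each taken with every possible choice of anchors in $K$. Every cell of such a $V$ is essential for $K\cup V$, so $|V|\le\tau$.

It suffices to find $\mathrm{poly}(s)$ hyperplanes that together cut every block of $\mathcal F$. Indeed, suppose that $K\subseteq X\subseteq Y(K)$ and $\Phi(X)\ne\Phi(K)$. Then $X$ contains a minimal set $V$, and by the definition of $Y(K)$ we can anchor $V$ so that $\Gamma_K$ does not cut it.

Assume that $\mathcal F$ is nonempty. We combine duality with nets, in the manner of Alon and Kleitman [AK92].

Consider the set system on $\mathcal F$ in which each hyperplane defines the range of blocks that it cuts. On any $M$ blocks it induces at most $(2M\tau)^{O(1)}$ subsets, so its VC dimension is $O(\log2\tau)$. Any probability measure $\mu$ on $\mathcal F$ therefore has an $\eta$-approximation of size $(2\tau/\eta)^{O(1)}$.

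This approximation is a sensitive sequence. By Lemma 4.2, some hyperplane cuts a fraction $\Omega\bigl(1/(s^4\log^2(2\tau/\eta))\bigr)$ of it. For a suitable $\eta=1/\mathrm{poly}(s)$, independent of $\mu$, this fraction is at least $2\eta$. The blocks cut by that hyperplane then have $\mu$-measure at least $\eta$.

By the minimax theorem, there is a probability measure on $\Gamma$ under which every block of $\mathcal F$ is cut with probability at least $\eta$. In each block, some cell is then separated from its anchor with probability at least $\eta/\tau$. The ranges of the form "hyperplanes separating two given points" have VC dimension bounded in terms of $D$. An $(\eta/\tau)$-net for these ranges is the required $\Gamma_K$. □

**Theorem 4.5** *For every fixed $D$ there is a constant $C$ such that the following holds. Let $\Phi$ be an occupancy function of geometric sensitivity $s\ge1$ on $q$ nonvertical hyperplanes in $\mathbb{R}^D$, and let $n\ge(2s\log2q)^C$. Then $\Phi$ has a Las Vegas tree of cost $O(n\log2s)$, and every Monte Carlo tree for $\Phi$ has cost $\Omega(n\log2s)$. The constants depend only on $D$.*

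**Proof:** For the lower bound, take a critical system of size $s$. Shrink its base to a minimal subset that contains the $u_j$ and preserves the $s+1$ values of $\Phi$ in Definition 2.1. Every remaining cell other than a $u_j$ is essential for one of these $s+1$ sets. By Lemma 4.3, $|B|\le s+(s+1)\tau$, so Theorem 3.1 applies.

For the upper bound, let $\kappa=\mathrm{poly}(s)\ge2$ bound all $|\Gamma_K|$, and set $r=(\tau\kappa^2)^{D+1}$. To make the input points distinct, we append each point's index as an extra coordinate and partition in $\mathbb{R}^{D+1}$.

**Algorithm** Evaluate($P$)

[Given a sequence $P$ of $n$ points, return $\Phi(X)$, where $X$ is the set of occupied cells.]

1. build a simplicial partition of $P$ with class sizes $\Theta(n/r)$
2. $K\leftarrow$ the cells of $\lceil\sqrt n\rceil$ points drawn independently at random from $P$
3. for $j=1,\dots,2\tau+1$ do
4. &emsp; $\varphi_j\leftarrow\Phi(K)$
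5. &emsp; $V_j\leftarrow$ the cells of the points of $P$ outside $Y(K)$
6. &emsp; $K\leftarrow K\cup V_j$
7. return the most frequent value among the $\varphi_j$

*Proof of Correctness.* At line 5 we have $K\subseteq X\setminus V_j\subseteq Y(K)$. Lemma 4.4 gives $\varphi_j=\Phi(X\setminus V_j)$. The sets $V_j$ are disjoint, because in all later rounds $V_j\subseteq K\subseteq Y(K)$. By Lemma 4.3, at most $\tau$ of the values $\varphi_j$ differ from $\Phi(X)$. The vote is therefore correct for every sample.

*Analysis of Cost.* Take $C$ large enough for Lemma 2.3 to apply. Line 1 costs $O(n\log r)=O(n\log2s)$. The path in the tree determines $K$, so $\Phi(K)$, $\Gamma_K$ and the vote cost nothing.

In line 5, we test each simplex against each hyperplane of $\Gamma_K$. If no hyperplane crosses a simplex, its class lies in one cell of $\Gamma_K$, and it is enough to test one of its points. The other classes contain $O(\kappa n/r^{1/(D+1)})$ points, and we test each of these against all of $\Gamma_K$. Identifying the points outside $Y(K)$ thus costs $O(r\kappa+n/\tau)$ per round, and $O(n)$ in total.

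It remains to find the cells of $\Gamma$ containing these points and the sample. Locating a point in a fixed arrangement takes $O(\log2q)$ steps [DL76].

The complement of $Y(K)$ is a union of $O(\kappa^D)$ cells of $\Gamma_K$, none of which contains a sample point. Cells of arrangements of at most $\kappa$ hyperplanes cut out only $n^{O(\kappa)}$ subsets of $P$. By a union bound, with probability at least $1-1/n$, every such subset that misses the sample has $O(\kappa\sqrt n\log n)$ points. In that event all point locations cost
$$\mathrm{poly}(s)\cdot O(\sqrt n\,\log n\,\log2q)=O(n)$$
for $C$ large enough. Otherwise they cost $O(n\log2q)=O(n^2)$, which adds $O(n)$ to the expectation. □

The sample can be replaced by one point from each class, as in [Cha96, Lemma 4.2]. The points outside $Y(K)$ then all lie in crossed classes. Taking $r=(\tau\kappa^2\log2q)^{D+1}$ gives a deterministic tree of depth $O(n\log(2s\log2q))$.

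## 5 Discussion

For functions of a fixed finite set of membership queries, and for large $n$, Theorem 4.5 leaves only constant factors to gain in the randomized tree model. The method of [Cha96], with a suitable choice of regions and a final vote, attains the optimum for all of them. Simplicial partitions enter twice: they speed up the algorithm, and in Lemma 4.3 they turn many rounds into a large critical system.

Three questions remain. Our deterministic bound has an extra term $n\log\log q$, and we do not know whether it is needed. The classification does not cover arbitrary functions of the real-valued answers to ray shooting or general LP queries, and it would be interesting to find the right notion of sensitivity for these. Finally, the lower bounds use inputs of very high precision, so they do not settle the complexity of the outlier problems for bounded integer coordinates or in models with the floor function.
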